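# Lower Bounds for Predicting Switching Graph Labelings with Space-Time Specialists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the cluster-specialist method of Herbster and Robinson can be improved. We first observe that their algorithm makes polylogarithmically many mistakes for each uniformly labeled space-time box needed to cover the trials. Our main result is that every learner with this guarantee on an $n$-vertex line needs $\Omega(\log n/\log\log n)$ time per trial. The bound is unconditional and allows randomization and amortization. On our hard distribution, a faster learner does essentially no better than guessing. More generally, the optimal time for $L$ mistakes per box is $\Theta(\log n/\log L)$, from the smallest possible order $L=\Theta(\log n)$ up to $L=n$. We also determine when the horizon $T$ can be removed from the bounds. It can be removed from the total number of mistakes, but for $T\ge n$ the best bound valid inside every box is $\Theta(\min\{n,\log T\})$.

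## 1 Introduction

This paper concerns the limits of fast algorithms for tracking a changing graph labeling. The problem is a game between `Nature` and a `learner` on a known graph with $n$ vertices. On trial $t$, `Nature` names a vertex $i_t$, the `learner` guesses a label $\hat y_t\in\{-1,1\}$, and `Nature` reveals the label $y_t$. The labeling behind these answers may change without notice. The `learner` would like to make few mistakes and to spend little time on each trial.

Think of sensors along a motorway, each reporting whether traffic is slow. Roadworks affect a short stretch for weeks, while a storm affects a long stretch for an hour. Each event occupies a *box*, an interval of space times an interval of time. When a sensor is queried, the event that explains its reading may be at any scale. A natural algorithm inspects every scale, and our main theorem says that this cannot be avoided.

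Herbster and Robinson [17] introduced the Switching Cluster Specialists algorithm (SCS) for this game. For $T$ trials forming $|K|$ segments, they bound its mistakes by $O(\log n+\log|K|+\log\log T)$ per unit of change in the cut, using $\Theta(n^2)$ time per trial. A second variant takes $O(\log n)$ time, and its bound is larger by a factor of $\log n$. They ask whether the $\log\log T$ term can be removed. They also ask which bounds and running times are possible with specialists over both space and time.

We answer these questions with the following results.

1. A learner making at most $L$ mistakes per box needs $\Omega(\log n/\log L)$ time per trial, whatever data structure it uses. This is tight. In particular, $O(\log n)$ mistakes per box and $O(\log n/\log\log n)$ time can be had together, and neither can be improved.
2. The total number of mistakes need not depend on $T$. In contrast, a bound that holds in each box separately must grow as $\log T$ until it reaches the trivial order $n$.

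The time lower bound assumes a guarantee in terms of boxes. SCS has this guarantee, but it is stronger than the cut-based bound stated in [17]. Under the cut-based bound alone, we prove the same lower bound for learners whose memory accesses depend only on the queried vertex, as those of SCS do.

Section 2 reviews earlier work. Section 3 states the lower bounds and gives an algorithm that matches them. Section 4 concludes. The proofs are in the appendices.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. For a predicate, $[\text{pred}]$ is its indicator. The number of mistakes is $M$. Sequences of trials are fixed before the learner's coins are tossed.

Our graph is the line on $[n]$, with $n\ge2$. The method of [17] replaces any graph by such a line, its *spine*, so our upper bounds extend to all connected graphs in the same way.

For $\mathbf u\in\{-1,1\}^n$, the cut-size $\Phi(\mathbf u)$ is the number of $i<n$ with $u_i\ne u_{i+1}$. The divergence of [17] can be written as
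$$H(\mathbf u,\mathbf u')=\big|\{i<n:\ u_i-u_{i+1}\ne u'_i-u'_{i+1}\}\big| .$$
For labelings $\mathbf u_1,\dots,\mathbf u_T$ forming $|K|$ constant segments, put
$$\Lambda=\Phi(\mathbf u_1)+|K|+2\sum_{t=2}^T H(\mathbf u_{t-1},\mathbf u_t).$$
The term $|K|$ accounts for switches between the two constant labelings, which have $H=0$.

## 2 Related Work

The spine is due to Herbster, Lever and Pontil [15], and was combined with random spanning trees by Cesa-Bianchi et al. [7]. Switching graph labelings were studied in [16], and [17] gave bounds that vary smoothly with the size of each switch.

### 2.1 Switching and Adaptive Prediction

SCS combines specialists [5, 11] with the fixed-share update [18]. Horizon-free tracking bounds for Winnow [21] were obtained by Auer and Warmuth [3] by keeping the weights above a floor. Bounds in terms of the number of active attributes go back to Blum [4]. Our upper bounds adapt these two ideas, and their purpose is to show that the lower bounds are tight.

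Guarantees on every time window are called adaptive [8, 14]. Adamskiy et al. [1] characterized the optimal adaptive regret for the mix loss, where a dependence on time is unavoidable. For mistakes against $N$ ordinary experts there is no such dependence. Halving, restarted whenever its version space empties, makes $O(\log N)$ mistakes on every window that has a perfect expert. Theorem 5 shows that this fails for cluster specialists.

### 2.2 Lower Bounds on Time

Unconditional resource bounds in online learning are known for oracle models [13] and for memory [22]. We use Yao's cell-probe model [24], which charges only for memory accesses. We know of no earlier lower bound in this model for tracking graph labelings.

The closest result is the marked-ancestor bound of Alstrup, Husfeldt and Rauhe [2], which builds on the chronogram method of Fredman and Saks [10]. From these works we take geometrically growing epochs, sparse marks in a tree, and the idea of charging reads to cells that an epoch might have written. Simulating a query from old memory and a small cache is also standard; see [19, 20].

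A marked-ancestor structure must answer at every leaf, including leaves with no marked ancestor. Our learner is only asked about marked vertices. It may fail on almost half of them, and its time is bounded only on average over those queries. Our proof therefore bounds a single quantity that combines time and error, and transfers that bound from uniform queries to the queries actually asked.

Proposition 4 adapts the sunflower method for data structures [12, 23]. Related bounds for non-adaptive predecessor search appear in [6, 23].

## 3 Space-Time Specialists

A cluster specialist predicts a fixed label on an interval, its *support*, and abstains elsewhere. It is *active* on its support. Restricting it to a window of time gives a space-time specialist, which we describe by a box.

A *box* is a product $I\times W$ of intervals $I\subseteq[n]$ and $W\subseteq[T]$. It *contains* trial $t$ if $(i_t,t)\in I\times W$. It is *pure* if all the trials it contains have the same label. The *cover number* $\kappa$ of a sequence is the least number of pure boxes that together contain all its trials. Boxes may overlap. Thus a cluster that is briefly hidden by a larger one, and is not queried in the meantime, is counted once.

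We consider two guarantees.

- A learner has *price* $L$ if $\mathbb E M\le L\kappa$ on every sequence.
- A learner has *local bound* $f$ at horizon $T$ if, on every sequence of at most $T$ trials, it makes at most $f$ expected mistakes in each pure box.

A local bound $f$ implies $\mathbb EM\le f\kappa$ up to that horizon.

The next proposition connects these notions to [17]. There the basis $\mathcal F_n$ has all intervals as supports, the basis $\mathcal B_n$ has the nodes of a binary tree as supports, and $\alpha$ is the share parameter.

**Proposition 1.** *(i) If $u_{t,i_t}=y_t$ for all $t$, then $\kappa\le\Lambda$. (ii) SCS with basis $\mathcal E$ and $\alpha=1/(4|\mathcal E|)$ has price $O(\log n)$ for $\mathcal E=\mathcal F_n$, and price $O(\log^2n)$ for $\mathcal E=\mathcal B_n$.*

So a fixed choice of $\alpha$ already removes both $\log|K|$ and $\log\log T$ from the bounds of [17]. Moreover, a lower bound for learners of polylogarithmic price applies to every implementation of these two algorithms.

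### 3.1 The Time per Trial

In the cell-probe model, the learner's memory consists of $2^w$ cells of $w$ bits, with arbitrary initial contents. On trial $t$ a prediction procedure receives $(t,i_t)$, *reads* cells adaptively, and outputs $\hat y_t$. An update procedure then receives $y_t$ and *writes* some cells. It may inspect the whole memory and all past trials for free. Both procedures have unlimited computation and free access to a fixed random string. The prediction procedure learns about the past only through its reads.

A word-RAM learner fits this model, since writes made while predicting can be postponed to the update.

**Theorem 2.** *Let $h,q\ge1$ and $B\ge2$ be integers such that $q$ divides $B$ and $B^h\le n$. Let $T$ be a multiple of $B^h$. There is a distribution on sequences of $T$ trials with*
$$\mathbb E\kappa\le 2hT/q$$
*and the following property. Let $\epsilon\in(0,1]$ and $U\ge1$ satisfy $B\ge500\,q^2hwU/\epsilon^3$. Then every learner that makes at most $\tau T$ reads and $UT$ writes in expectation has*
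$$\mathbb EM\ \ge\ \Big(\frac12-\frac{\tau}{h}-\epsilon\Big)T .$$

The distribution interleaves boxes of $h$ different shapes, all of the same area. When $q$ is large compared with $h$, few boxes explain the whole sequence. Even so, each read per trial improves on guessing by at most $1/h$.

**Corollary 3.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,\frac12]$ and $L,U\ge1$. Suppose that on every sequence of $T\le n$ trials a learner makes, in expectation, at most $\tau T$ reads, at most $UT$ writes, and at most $(\frac12-\gamma)T+L\kappa$ mistakes. Then*
$$\tau\ \ge\ \frac\gamma2\left\lfloor\frac{c\log n}{\log\big(\gamma^{-1}LUw\log n\big)}\right\rfloor .$$

For constant $\gamma$ and polylogarithmic $L$, $U$ and $w$, prediction alone takes $\Omega(\log n/\log\log n)$ time. The case $\gamma=\frac12$ covers learners with price $L$, and learners with local bound $L$ at horizon $n$. The case $\gamma=\frac14$ covers regret-style bounds $\mathbb EM\le\sqrt{L\kappa T}$, since $\sqrt{L\kappa T}\le T/4+L\kappa$.

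We can weaken the guarantee to the one stated in [17] if we retain the access pattern of a specialists algorithm. Say that a learner has *fixed access of size $d$* if each vertex $v$ has a set of at most $d$ cells, independent of the history and of the random string, such that a trial at $v$ reads and writes only those cells.

**Proposition 4.** *Let $d,L\ge1$ and $n\geq4$. Suppose a learner with fixed access of size $d$ satisfies $\mathbb EM\le L(\Phi(\mathbf u)+1)$ whenever the labels come from a single labeling $\mathbf u$. Then $d=\Omega\big(\log n/\log(Lw\log n)\big)$.*

In particular, suppose each specialist keeps polylogarithmically many bits, and a trial touches only the active specialists and a shared state of that size. Then no choice of basis or update rule gives a polylogarithmic $L$ with $o(\log n/\log\log n)$ active specialists per vertex.

### 3.2 The Dependence on the Horizon

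The totals in Proposition 1 do not depend on $T$. One might hope for the same of the mistakes against each individual space-time specialist. This is impossible at any running time, even if the only supports are the single vertices and the whole line.

**Theorem 5.** *Let $a\ge1$ and $1\le k\le n$ be integers. For every learner there is a sequence of at most $k\binom{a+k-1}{k}$ trials, on each of which it errs with probability at least $\frac12$, such that either*

1. *some pure box $\{v\}\times W$ contains $a$ trials, or*
2. *some pure box $[n]\times W$ contains $k$ trials.*

Taking $a=k$ shows that every local bound is $\Omega(\min\{n,\log T\})$.

Taking $k=n$ and $a$ large has a further consequence. Suppose a deterministic learner has any finite, horizon-free bound on single-vertex boxes. Then it can be made to err $n$ times in a row while the whole line carries one label. Simply repeating the last label seen at each vertex already has local bound $n$.

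### 3.3 Matching Upper Bounds

Algorithm 1 replaces the weights of SCS by small integer counters and tolerates an approximate vote. This allows many specialists to be processed in one machine word. Throughout, $\lambda=5/4$.

> **Algorithm 1: Counting Specialists**
>
> **Input:** a specialist set $\mathcal E$ and a cap $\Gamma\in\mathbb N\cup\{\infty\}$.
>
> **Initialize:** $c_\varepsilon\leftarrow0$ for all $\varepsilon\in\mathcal E$.
>
> **On trial $t$:**
> 1. Receive $i_t$. For $y=\pm1$, let $S_y=\sum_{\varepsilon:\,\varepsilon(i_t)=y}\lambda^{c_\varepsilon}$.
> 2. Predict any $\hat y_t$ with $S_{\hat y_t}\ge S_{-\hat y_t}/2$, and receive $y_t$.
> 3. If $\hat y_t\ne y_t$, set $c_\varepsilon\leftarrow\min\{c_\varepsilon+1,\Gamma\}$ whenever $\varepsilon(i_t)=y_t$, and $c_\varepsilon\leftarrow0$ whenever $\varepsilon(i_t)=-y_t$.

**Proposition 6.** *Suppose every support carries specialists of both labels, every interval is a union of at most $p$ supports, and at most $d$ specialists are active at any vertex. Put $r=\lceil\log_\lambda 8d\rceil$.*

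1. *If $\Gamma\ge r$, then Algorithm 1 has price $2pr$.*
2. *If $\lambda^\Gamma>4dT$, then it has local bound $p(1+\log_\lambda4dT)$ at horizon $T$.*

We use three bases. Each is defined from the complete $b$-ary tree of depth $\Delta=\lceil\log_bn\rceil$ whose first $n$ leaves are the vertices. A node is identified with the interval of vertices below it.

**Basis of sibling ranges.** The supports are the unions of consecutive children of a node. Here $p\le2\Delta$ and $d\le2b^2\Delta$. For $b=\Theta(\log^{1/3}n)$ the price is $O(\log n)$, and all the counters of a node fit in one word.

**Basis of nodes.** The supports are the nodes. Here $p\le2b\Delta$ and $d\le2(\Delta+1)$. A large $b$ gives a faster learner at a higher price.

**Basis of prefixes and suffixes.** Take $b=2$, and let the supports be all prefixes and suffixes of nodes. An interval with more than one vertex is a suffix of some node followed by a prefix of its sibling. So $p=2$ and $d=O(n)$.

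The following corollary collects the results.

**Corollary 7.** *There is a constant $c_0$ such that the following hold for all large $n$.*

1. *No learner has price below $\frac14\lfloor\log n\rfloor$.*
2. *For $c_0\log n\le L\le n$, the optimal time per trial at price $L$, on a RAM with $\Theta(\log n)$-bit words, is*
$$\Theta(\log n/\log L).$$
*The upper bound is deterministic and worst-case, after $O(n)$ preprocessing. The lower bound holds for the expected amortized time of randomized learners, with free preprocessing.*
3. *For $T\ge n$, the optimal local bound is $\Theta(\min\{n,\log T\})$. A local bound of $O(\log T)$ is achievable with $O(\log^2n)$ arithmetic operations per trial.*
4. *For $n\le T\le n^{O(1)}$, the optimal time per trial for a polylogarithmic local bound is $\Theta(\log n/\log\log n)$.*

By Proposition 1(i), the case $L=c_0\log n$ gives $O(\Lambda\log n)$ mistakes in $O(\log n/\log\log n)$ time per trial. This improves on both variants of [17] at once.

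## 4 Conclusion

Among learners that compete with space-time cluster specialists, the logarithmic time of SCS can be improved by a factor of order $\log\log n$ and no more. Its dependence on the horizon can be removed in total, but not box by box.

One case lies outside our time lower bounds. A learner that chooses its memory accesses adaptively, and promises a bound only in terms of $\Lambda$, is covered by neither Corollary 3 nor Proposition 4, and may be faster. We also leave open whether the optimal local bound and the optimal time can be attained together. At polynomial horizons, our fastest learner has local bound $O(\log^2n/\log\log n)$, whereas the optimum is $\Theta(\log n)$.

# Appendix

## A Proof of Proposition 1

**(i)** A *cluster* of a labeling is a maximal uniformly labeled interval, together with its label. A cluster and a maximal window during which it persists form a pure box, and these boxes contain all trials. Exactly $\Phi(\mathbf u_1)+1$ of them begin on trial 1.

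Consider a switch from $\mathbf u$ to $\mathbf u'$. Let $I\ne[n]$ be a cluster of $\mathbf u'$ such that no edge meeting $I$ is counted by $H(\mathbf u,\mathbf u')$. Then $\mathbf u$ is constant on $I$. On each boundary edge of $I$, the unchanged nonzero difference determines both labels. So $I$ was already a cluster of $\mathbf u$, with the same label.

An edge meets at most two clusters. The switch therefore creates at most $2H(\mathbf u,\mathbf u')+1$ clusters. Summing over the $|K|-1$ switches gives $\kappa\le\Lambda$.

**(ii)** SCS keeps a probability vector $\boldsymbol\omega$ on $\mathcal E$, initially uniform, and predicts by weighted majority of the active specialists. It updates only after a mistake. The weight of the wrong specialists is then moved proportionally to the correct ones, whose weights therefore at least double. Next, every $\omega_\varepsilon$ is replaced by $(1-\alpha)\omega_\varepsilon+\alpha/|\mathcal E|$.

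Every interval is a union of at most $p$ supports, where $p=1$ for $\mathcal F_n$ and $p=O(\log n)$ for $\mathcal B_n$. An optimal cover thus yields at most $p\kappa$ pairs $(\varepsilon,W)$ such that $\varepsilon$ is never wrong during $W$, and every trial lies in the window of an active pair. Merge overlapping windows of the same specialist.

Fix a pair. Let $M_W$ be the number of mistakes during $W$, and let $m$ be the number of these on which $\varepsilon$ is active. The weight of $\varepsilon$ starts the window at no less than $\alpha/|\mathcal E|$ and never exceeds 1, so
$$\frac{\alpha}{|\mathcal E|}\,2^m(1-\alpha)^{M_W}\le1 .$$
Since $\log\frac1{1-\alpha}\le2\alpha$ for $\alpha\le\frac12$, we get $m\le\log(|\mathcal E|/\alpha)+2\alpha M_W$.

The windows of each specialist are disjoint, so the numbers $M_W$ sum to at most $|\mathcal E|M$. Summing over the pairs with $\alpha=1/(4|\mathcal E|)$ gives
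$$M\le p\kappa\log(4|\mathcal E|^2)+M/2 .$$
Both bases have $|\mathcal E|=O(n^2)$, and the claim follows. ∎

## B Proof of Theorem 2

We first outline the argument. On each trial we associate a set of cells with each of $h$ scales, and these sets are disjoint. Until the learner reads a cell of the $j$-th set, it cannot distinguish an example generated at scale $j$ from a uniform vertex with a random label. On a uniform vertex it does not know which set to look for, and each read tries at most one of them.

### B.1 The distribution

We use only the vertices $[B^h]$. For each *level* $j\in[h]$, make the following partitions into consecutive parts.

- Split the vertices into $B^j$ *blocks* of $B^{h-j}$ vertices.
- Split these blocks into $m_j=B^j/q$ *groups* of $q$ blocks.
- Split $[T]$ into *phases* of $B^j$ trials.

For every level, phase and group, independently draw an *item*. An item is a uniform element of $[q]\times\{-1,1\}$, and specifies a block of the group and a label.

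On trial $t$, using fresh randomness, draw a uniform level $j_t$, a uniform group of that level, and a uniform offset in $[B^{h-j_t}]$. Take that group's item for the current phase. The vertex $i_t$ is the one at the chosen offset in the item's block, and $y_t$ is the item's label.

We now bound the cover number. There are $(T/B^j)m_j=T/q$ items at each level. Give each item the box formed by its block and its phase. Call a trial in this box *foreign* if it was generated at another level. Every other trial in the box was generated by the item itself. Deleting the times of the $f$ foreign trials therefore leaves at most $f+1$ pure boxes, which contain all the trials generated by the item.

Conditioned on $j_t\ne j$, the vertex $i_t$ is uniform on $[B^h]$ and independent of the level-$j$ items. For an item of level $j$ we thus have $\mathbb Ef\le B^j\cdot B^{-j}=1$. Hence $\mathbb E\kappa\le2hT/q$.

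### B.2 A set of cells for each level

Until Section B.5 the learner is deterministic and the trial $t$ is fixed. Put $\eta=\epsilon/(8qh)$.

Let $X$ consist of all the items and all the draws for trials before $t$. The memory $\mu$ at the start of trial $t$ is a function of $X$. We use the following laws for a triple $(X,x,y)$.

- For $j\in[h]$, $P_j$ is the law of $(X,i_t,y_t)$ conditioned on $j_t=j$.
- Under $P_0$, the pair $(x,y)$ is uniform on $[B^h]\times\{-1,1\}$ and independent of $X$.

The marginal law of $X$ is the same in all cases. We write $\mathbb E_j$ for expectation under $P_j$. Under $P_j$ with $j\ge1$, and given $X$, the vertex $x$ is uniform on a set of $B^h/q$ vertices. Therefore
$$P_j(\mathcal A)\le q\,P_0(\mathcal A)\quad\text{for every event $\mathcal A$ determined by }(X,x).\tag{1}$$

Let $\mu_j$ be the memory at the start of the level-$j$ phase containing $t$. Let $C_j$ be the set of cells written during that phase before trial $t$. Then $\mu$ and $\mu_j$ agree outside $C_j$. The phases are nested, so $C_1\subseteq\dots\subseteq C_h$.

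Starting from $R_0=\emptyset$, define for $j=1,\dots,h$
$$
\begin{aligned}
Z_j&=\big(\mu_j,\ R_{j-1},\ \mu|_{R_{j-1}}\big),\\
D_j&=\{c\notin R_{j-1}:\ \Pr(c\in C_j\mid Z_j)>\eta\},\\
R_j&=R_{j-1}\cup C_j\cup D_j .
\end{aligned}
$$
All of these are functions of $X$, and $D_j$ is a function of $Z_j$. The sets $D_1,\dots,D_h$ are pairwise disjoint, because $D_i\subseteq R_{j-1}$ for $i<j$.

By definition, $\eta|D_j|\le\mathbb E\big[|C_j|\ \big|\ Z_j\big]$. Since $R_j=C_j\cup D_1\cup\dots\cup D_j$, we obtain
$$\mathbb E|R_j|\le\mathbb E|C_j|+\frac1\eta\sum_{i\le j}\mathbb E|C_i| .\tag{2}$$

### B.3 A score combining time and error

Given a memory $\nu$, a set of cells $D$ and an example $(x,y)$, run the prediction procedure on $(t,x)$ with memory $\nu$. *Stop* the run as soon as it requests a cell of $D$ or makes its $h$-th request, and do not serve that request. Let $r$ be the number of requests made, including an unserved one. Define
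$$F(\nu,D,x,y)=\frac rh+[\text{the run is not stopped and outputs }-y]\ \in[0,2].$$

Put $F_j=F(\mu,D_j,x,y)$. Stopping a run can only decrease each of the two terms. Hence
$$\Pr(\hat y_t\ne y_t)+\frac1h\,\mathbb E[\text{reads on trial }t]\ \ge\ \frac1h\sum_{j=1}^h\mathbb E_jF_j .\tag{3}$$

**Lemma 8.** $\sum_{j=1}^h\mathbb E_0F_j\ge h/2$.

*Proof.* Fix $X$ and $x$. The $h$ runs defining $F_1,\dots,F_h$ are prefixes of one complete run. Let $\rho$ be the number of reads in that complete run. Let $r_j$ be the number of requests in the $j$-th run, and let $s$ be the number of runs that are stopped.

The label $y$ is uniform, so the indicator terms contribute $(h-s)/2$ in expectation. It remains to show that $\sum_jr_j\ge hs/2$.

Suppose $\rho<h$. The sets $D_j$ are disjoint, so the stopped runs have distinct values $r_j\in[\rho]$. In particular $s\le\rho$. The other runs have $r_j=\rho\ge s$. Thus
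$$\sum_jr_j\ge\frac{s^2}2+(h-s)s\ge\frac{hs}2 .$$

Suppose $\rho\ge h$. Then $s=h$, every $r_j$ lies in $[h]$, and each value below $h$ is taken at most once. Thus $\sum_jr_j\ge1+\dots+h\ge hs/2$. ∎

### B.4 From uniform examples to real examples

**Lemma 9.** *For each $j\in[h]$,*
$$\mathbb E_jF_j\ \ge\ \mathbb E_0F_j-4qh\eta-\sqrt{2\ln2\cdot\frac{(2w+1)\,\mathbb E|R_{j-1}|+1}{m_j}}\ .$$

*Proof.* Let $\tilde\mu$ be the memory that agrees with $\mu$ on $R_{j-1}$ and with $\mu_j$ elsewhere. Put $\tilde F=F(\tilde\mu,D_j,x,y)$. This is a function of $(Z_j,x,y)$.

We first compare $\tilde F$ with $F_j$. Let $\mathcal A$ be the event that the run defining $\tilde F$ is served a cell of $C_j\setminus R_{j-1}$. The memories $\mu$ and $\tilde\mu$ agree on all other cells. Outside $\mathcal A$ the two runs therefore coincide, and $F_j=\tilde F$.

The cells served in the run on $\tilde\mu$ are determined by $(Z_j,x)$. There are fewer than $h$ of them, and none lies in $D_j$. Under $P_0$, the vertex $x$ is independent of $(Z_j,C_j)$. So, given $(Z_j,x)$, each served cell outside $R_{j-1}$ lies in $C_j$ with probability at most $\eta$. This gives $P_0(\mathcal A)\le h\eta$, and then (1) gives $P_j(\mathcal A)\le qh\eta$. Consequently
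$$|\mathbb E_0F_j-\mathbb E_0\tilde F|+|\mathbb E_jF_j-\mathbb E_j\tilde F|\le2(1+q)h\eta\le4qh\eta .\tag{4}$$

We next compare the laws of $(Z_j,x,y)$ under $P_j$ and $P_0$. Information is measured in bits. Let $A_1,\dots,A_{m_j}$ be the items of the current level-$j$ phase. They are mutually independent. They are also jointly independent of $\mu_j$, since no trial before this phase uses them.

The remainder of $Z_j$ has a prefix-free description of $(2w+1)|R_{j-1}|+1$ bits. For each cell we give a continuation bit, its address and its contents, and we end with a stop bit. Hence
$$\sum_{g=1}^{m_j}I(A_g;Z_j)\le I(A_1,\dots,A_{m_j};Z_j)\le(2w+1)\,\mathbb E|R_{j-1}|+1 .\tag{5}$$

An example $(x,y)$ corresponds bijectively to a level-$j$ group $g$, an offset, and a value in $[q]\times\{-1,1\}$. Under both laws, the group and the offset are uniform and independent of $X$. Under $P_j$ the value is $A_g$. Under $P_0$ it is uniform and independent of everything else. The relative entropy of the first law of $(Z_j,x,y)$ with respect to the second is therefore exactly
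$$\delta=\frac1{m_j}\sum_gI(A_g;Z_j).$$

By Pinsker's inequality, the two laws have total variation distance at most $\sqrt{\delta\ln2/2}$. Since $\tilde F\in[0,2]$,
$$|\mathbb E_j\tilde F-\mathbb E_0\tilde F|\le\sqrt{2\delta\ln2}.$$
Combining this with (4) and (5) proves the lemma. ∎

### B.5 Averaging over the trials

Suppose the deterministic learner makes $\tau'T$ reads and $U'T$ writes in expectation. A single write contributes to $C_i$ for fewer than $B^i$ values of $t$. So the average of $\mathbb E|C_i|$ over $t\in[T]$ is at most $B^iU'$.

By (2), together with $B\ge2$ and $\eta\le1$, the average of $\mathbb E|R_{j-1}|$ is at most $3B^{j-1}U'/\eta$. Since $m_j=B^j/q$, the fraction under the root in Lemma 9 has average at most
$$\frac qB\Big(\frac{9wU'}\eta+1\Big).$$

Now average (3) over $t$. Lemmas 8 and 9 and the concavity of the square root give
$$\frac{\mathbb EM}T+\frac{\tau'}h\ \ge\ \frac12-4qh\eta-\sqrt{2\ln2\cdot\frac qB\Big(\frac{9wU'}\eta+1\Big)}\ .\tag{6}$$

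For a randomized learner, apply (6) to each value of the random string and average. By concavity again, (6) then holds with $\tau$ and $U$ in place of $\tau'$ and $U'$.

Finally, $4qh\eta=\epsilon/2$. Since $U\ge1$, the quantity under the root is at most
$$2\ln2\cdot\frac{10\,qwU}{\eta B}=\frac{160\ln2\cdot q^2hwU}{\epsilon B}\le\frac{160\ln2}{500}\,\epsilon^2<\frac{\epsilon^2}4 .$$
Thus $\mathbb EM/T\ge\frac12-\tau/h-\epsilon$. ∎

## C Proof of Corollary 3

Set
$$\ell=\lceil\log n\rceil,\qquad \epsilon=\frac\gamma4,\qquad q=\Big\lceil\frac{8\ell L}\gamma\Big\rceil,\qquad B=q\Big\lceil\frac{500\,q\ell wU}{\epsilon^3}\Big\rceil,\qquad h=\Big\lfloor\frac{\log n}{\log B}\Big\rfloor .$$
Then $\log B=O(\log(\gamma^{-1}LUw\log n))$, so it suffices to prove $\tau\ge\gamma h/2$. This is trivial if $h=0$.

Otherwise $1\le h\le\ell$, and Theorem 2 applies with $T=B^h\le n$. Its distribution satisfies $L\,\mathbb E\kappa\le2hLT/q\le\gamma T/4$. Comparing the two bounds on $\mathbb EM/T$ gives
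$$\frac12-\frac\tau h-\frac\gamma4\ \le\ \frac12-\gamma+\frac\gamma4 ,$$
that is, $\tau\ge\gamma h/2$. ∎

## D Proof of Proposition 4

We use the sunflower lemma [9]. It states that among more than $m!\,(p-1)^m$ distinct sets of size $m$, there are $p$ sets whose pairwise intersections all equal one set, called the *core*.

Let $k=8dw$, $s=\lfloor4Lk\rfloor+1$ and $p=ks$. Pad the access set of each vertex with private dummy elements to size exactly $d+1$. This makes the sets distinct. Suppose that $n>(d+1)!\,p^{d+1}$. Then the sets of some $p$ vertices form a sunflower, and its core consists of at most $d$ cells.

List these vertices from left to right, and split them into $k$ runs of $s$ vertices. Give the runs independent uniform labels $Y_1,\dots,Y_k$. These labels extend to a labeling $\mathbf u$ of the line with $\Phi(\mathbf u)+1\le k$. On trial $t\in[s]$, query the $t$-th vertex of an independently and uniformly chosen run.

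Fix the random string and a trial. The queried vertex has not been queried before, so its cells outside the core still have their initial contents. The prediction is therefore a function of the chosen run and the current contents $Z$ of the core.

The labels are independent, so $\sum_gI(Y_g;Z)\le dw$. By Pinsker's inequality and concavity, the probability of a mistake is at least
$$\frac12-\sqrt{\frac{dw\ln2}{2k}}\ \ge\ \frac14 .$$
Thus $\mathbb EM\ge s/4>Lk$, which contradicts the assumed mistake bound.

It follows that $n\le((d+1)p)^{d+1}$, where $p=O(Ld^2w^2)$. If $d\ge\log n$ there is nothing to prove. Otherwise, taking logarithms gives $d=\Omega(\log n/\log(Lw\log n))$. ∎

## E Proof of Theorem 5

`Nature` answers $-1$ if the learner, run on the sequence built so far, predicts $+1$ with probability at least $\frac12$. Otherwise it answers $+1$. This rule does not look at the learner's coins, so it defines a fixed sequence. Each trial is a mistake with probability at least $\frac12$.

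For $v\in[k]$, let $z_v$ count the trials at $v$ since its last label $+1$, or since the start if there was none. These trials all have label $-1$ and lie in a pure box $\{v\}\times W$.

`Nature` plays in rounds. At the start of a round it lists the vertices of $[k]$ in nondecreasing order of $z_v$. It queries them in that order, and ends the round after the first label $-1$. If no label $-1$ occurs, then $k$ consecutive trials have label $+1$, and the second outcome holds.

Otherwise one counter rises from some value $z$ to $z+1$. The counters of the vertices queried earlier in the round are reset, and each of them was at most $z$. So the number of counters equal to $z+1$ increases, and the number equal to each larger value is unchanged. Hence the vector of counters, sorted in nonincreasing order, strictly increases in lexicographic order.

There are $\binom{a+k-1}{k}$ sorted vectors with entries in $\{0,\dots,a-1\}$. Within that many rounds, either the second outcome occurs or some counter reaches $a$, which is the first outcome. Each round has at most $k$ trials. ∎

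## F Proof of Proposition 6

Let $\Psi=\sum_\varepsilon(\lambda^{c_\varepsilon}-1)$. This potential starts at zero and is never negative. On a mistake we have $S_{-y_t}\ge S_{y_t}/2$, so $\Psi$ increases by at most
$$\tfrac14S_{y_t}-S_{-y_t}+d\ \le\ d-\tfrac14S_{y_t}.$$
Here the sums are evaluated before the update on trial $t$. Summing over the mistakes gives
$$\sum_{t:\ \hat y_t\ne y_t}S_{y_t}\le4dM .\tag{7}$$

Call a pure box *basic* if its interval is a support. Every pure box is a union of at most $p$ basic boxes. During the window of a basic box, the specialist with the matching support and label is never reset. It is incremented, up to the cap, on every mistake in the box. On the $k$-th mistake in the box we therefore have
$$S_{y_t}\ge\lambda^{\min\{k-1,\Gamma\}} .\tag{8}$$

For the first claim, cover the trials by at most $p\kappa$ basic boxes. At most $p\kappa r$ mistakes are among the first $r$ mistakes of one of these boxes. By (8), every other mistake has $S_{y_t}\ge\lambda^r\ge8d$. By (7), there are at most $M/2$ such mistakes. Hence $M\le2pr\kappa$.

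For the second claim, (7) and (8) give $\lambda^{\min\{k-1,\Gamma\}}\le4dT<\lambda^\Gamma$. So a basic box contains at most $1+\log_\lambda4dT$ mistakes. ∎

## G Proof of Corollary 7

**Part 1.** We use the standard binary search for a threshold [21]. Let $k=\lfloor\log n\rfloor$, and start with the interval $[2^k-1]$. Query its middle vertex and give it a uniformly random label. Continue in the right half after a label $-1$, and in the left half after a label $+1$. Over these $k$ trials every learner makes $k/2$ expected mistakes. All vertices labeled $-1$ lie to the left of all vertices labeled $+1$, so $\kappa\le2$. The price is therefore at least $k/4$.

**Part 2, lower bound.** A RAM learner with expected amortized time $\theta\ge1$ makes $O(\theta)$ reads and writes per trial on average. We may assume $\theta\le\log n$. Apply Corollary 3 with $\gamma=\frac12$ and $U,w=O(\log n)$. Since $L\ge c_0\log n$, the denominator in that corollary is $O(\log L)$. Together with $\theta\ge1$, this gives $\theta=\Omega(\log n/\log L)$.

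**Part 2, upper bound.** First suppose $L<\log^6n$. Use the basis of sibling ranges with $b=\lfloor\log^{1/3}n\rfloor$ and $\Gamma=\Theta(\log n)$. Then $\Delta=O(\log n/\log\log n)$ and $\log d=O(\log\log n)$. Proposition 6 gives price $O(\log n)$, which fixes $c_0$.

A node has at most $b(b+1)$ counters of $O(\log\log n)$ bits each. Its whole state thus occupies $o(\log n)$ bits. We precompute a table indexed by a state, a child and a label $y$. Each entry stores two things:

- the state after a mistake with true label $y$ at a vertex below that child;
- the node's contribution to $S_y$ at such a vertex, rounded up to an integer.

The table has $n^{o(1)}$ entries of $O(\log n)$ bits, and can be built in $n^{o(1)}$ time. Each contribution is at least 1, so rounding at most doubles it. Predicting the label with the larger rounded total therefore obeys step 2 of Algorithm 1. Prediction and update take constant time at each of the $\Delta$ ancestors of $i_t$. Only the $O(n)$ nonempty nodes are stored.

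Now suppose $L\ge\log^6n$. Use the basis of nodes with $b=\lfloor\sqrt L\rfloor$ and $\Gamma=r$, and tabulate the numbers $\lceil\lambda^c\rceil$ for $c\le\Gamma$. The time per trial is $O(\Delta)=O(\log n/\log L)$. The price is $O(\sqrt L\,\log n\log\log n)$, which is at most $L$ for large $n$.

**Part 3.** Apply Theorem 5 with $a=k=\min\{n,\lfloor\frac13\log T\rfloor\}$. The sequence has length at most $k\binom{2k-1}{k}\le8^k\le T$. So every local bound is at least $k/2$.

Predicting the last label seen at the queried vertex makes at most one mistake per vertex in a pure box. This gives local bound $n$. The basis of prefixes and suffixes, with $\Gamma=\infty$, gives local bound $O(\log(nT))=O(\log T)$ by Proposition 6.

To implement the latter, keep four lists of weights $\lambda^{c_\varepsilon}$ at each node: prefixes and suffixes, for each label, ordered by length. The specialists active at $i_t$ form one contiguous range in each list of each ancestor of $i_t$. The algorithm needs to sum a range, multiply a range by $\lambda$, and set a range to 1. A segment tree with lazy affine updates performs each of these in $O(\log n)$ arithmetic operations. The total is $O(\log^2n)$ per trial.

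**Part 4.** The lower bound follows from Corollary 3 as in Part 2, with the local bound as $L$. For the upper bound, use the sibling-range implementation from Part 2. Since $T\le n^{O(1)}$, we can choose $\Gamma=\Theta(\log n)$ with $\lambda^\Gamma>4dT$. Proposition 6 then gives local bound $O(\log^2n/\log\log n)$, in $O(\log n/\log\log n)$ time per trial. ∎
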